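# CAGE: A Consensus-based Adaptive Gradient Method with Optimal Coordinate-wise Dynamic Regret

Claude

*Autonomous unpublished manuscript*

Adaptive gradient methods give each coordinate its own learning rate, which pays off on sparse data. The DADAM method of Nazari, Tarzanagh and Michailidis brings this idea to networks, with a dynamic regret bound that is linear in the path length of each coordinate. Later decentralized methods reach the square root of the path length, but their bounds adapt neither to the coordinates nor to the data. We develop a consensus-based adaptive gradient method with exact agreement (CAGE) that has both properties. On any compact convex set, with one gossip step per round, each of the $n$ agents has regret at most

$$8\sqrt{\tau/n}\ \sum_{d=1}^p\sqrt{\gamma_d(\gamma_d+D_{T,d})}\ \|g_{1:T,d}\|$$

against all comparator sequences simultaneously. Here $\gamma_d$, $D_{T,d}$ and $\|g_{1:T,d}\|$ are the width of the set, the path length and the norm of the observed gradients in coordinate $d$. For a symmetric mixing matrix with spectral gap $\rho$, we have $\tau=O(\rho^{-1/2}\ln 2n)$. The bound has no logarithm of the horizon, and the method needs neither path lengths nor a gradient bound. A lower bound shows that only the constant can be improved in general. With stochastic gradients, the noise term does not depend on the topology.

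*Adaptive gradient method. Dynamic regret. Gossip. Movement costs.*

## 1 Introduction

In online convex optimization, *dynamic* regret compares a learner with a moving sequence of decisions. Gradient descent has dynamic regret $O((1+P_T)\sqrt T)$, where $P_T$ is the Euclidean path length of that sequence [2]. Aggregating several step-sizes gives the optimal rate $O(\sqrt{(1+P_T)T})$ [3].

In the decentralized problem, the loss is spread over agents who communicate through a mixing matrix with spectral gap $\rho$. Its dynamic regret was studied in [4]. For the average of the local losses, accelerated gossip gives static regret $O(\rho^{-1/4}\sqrt{T\ln n})$ [5]. The best dynamic guarantee known to us for general convex losses is due to Wan [6]. It has order $\rho^{-1/4}\sqrt{(1+P_T)T}$, up to factors logarithmic in $n$ and $T$. These bounds use a Euclidean diameter and a worst-case Lipschitz constant.

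Coordinate-wise learning rates can do much better on sparse or badly scaled data [7, 8]. Nazari, Tarzanagh and Michailidis combined them with gossip. Their main result [1, Theorem 5] is a bound whose leading terms have order

$$\sum_{d=1}^p\Big[\frac{\gamma_\infty(\gamma_\infty+D_{T,d})}{\alpha\sqrt n}\sqrt{T\widehat\upsilon_{T,d}}+\frac{\alpha\sqrt{1+\ln T}}{\rho}\|g_{1:T,d}\|\Big].\tag{1}$$

Here $\alpha$ is a step-size, $\gamma_\infty$ is the $\ell_\infty$ diameter and $\widehat\upsilon$ is a second-moment estimate. This bound charges each agent only its own loss. Chen et al. [9] showed that DADAM can fail to minimize the network objective, and gave convergent variants for the offline problem. For a single learner on a box, Gokcesu and Kozat [10] obtained the optimal rate $\sum_d\sqrt{\gamma_d(\gamma_d+D_{T,d})}\|g_{1:T,d}\|$ by treating the coordinates independently.

Two obstacles keep that rate from carrying over to the setting of [1]. First, a general constraint couples the coordinates. A grid over all vectors of step-sizes is exponentially large in $p$, and the standard constraint reduction [11] controls the norm of a gradient but not its entries. Second, agents who disagree even slightly are charged at points where no gradient was observed. Making the disagreement negligible, as in [6], takes a number of gossip steps that grows with $\ln T$.

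We remove the first obstacle by coupling the coordinates through a multiplier, in such a way that its size never enters the regret. We remove the second by obtaining *exact* agreement from linear gossip. Our contributions are as follows.

- Theorem 5 proves the bound in the abstract, for the network loss of every agent. It has smaller order than (1) for every choice of $\alpha$. Its Euclidean special case removes the logarithm of $T$ from [6]. To our knowledge, the coordinate-wise bound with unknown path lengths on a general convex set is new even for $n=1$.
- Theorem 6 treats stochastic gradients, with a noise term of order $\sqrt{T/n}$ on every network. Corollary 9 shows that sufficiently rare features also pay no network factor.
- Theorem 10 gives a matching lower bound, with the width, path length and gradient norm of each coordinate prescribed separately.

Several ingredients are borrowed. The step-size grid with a nonuniform prior comes from [3], and charging experts for their movement, with lookahead, comes from [12]. Time-varying movement costs were related to delays in [13]. Lagrangian terms were used to constrain regret minimizers in [14]. We also use epochs of accelerated gossip [5, 15], interleaved learners [16] and error feedback [17]. That rounding can produce agreement in finite time is known from quantized consensus [18].

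Section 2 describes CAGE and Section 3 states its guarantees. Section 4 covers other communication schemes, and Section 5 concludes. Proofs are collected in the Supplementary Material.

### 1.1 Mathematical Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. A bar denotes an average over agents. The operations $|v|$ and $v^\pm=\max(\pm v,0)$, and inequalities between vectors, are entrywise.

The feasible set $\mathcal X\subset\mathbb R^p$ is compact and convex. The coordinates are partitioned into $m$ groups chosen by the user, and $x_d$ is the subvector of $x$ in group $d$. The main case is $m=p$, where each group is one coordinate. The choice $m=1$ gives Euclidean bounds. Groups on which $\mathcal X$ is constant are discarded.

Let $\mathcal Y_d$ be a closed Euclidean ball of diameter $\gamma_d$ containing $\{x_d:x\in\mathcal X\}$. For a single coordinate we take its range, so that $\gamma_d\le\gamma_\infty$. For comparators $u_1,\dots,u_T\in\mathcal X$ and gradients $g_{i,t}$, put

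$$D_{T,d}=\sum_{t<T}\|u_{t+1,d}-u_{t,d}\|,\qquad S_d=\sqrt{\gamma_d(\gamma_d+D_{T,d})},\qquad \|g_{1:T,d}\|^2=\sum_{i=1}^n\sum_{t=1}^T\|g_{i,t,d}\|^2 .$$

The agents are the nodes of a connected undirected graph $\mathcal G$ with mixing matrix $W$. We set $\rho=1-\sigma_2(W)$, where $\sigma_2$ is the second largest singular value.

## 2 Problem Formulation and Algorithm

In round $t\in[T]$, agent $i$ chooses $x_{i,t}\in\mathcal X$ and receives a subgradient $g_{i,t}$ of its loss $f_{i,t}$ at that point. One gossip step follows: each agent $j$ posts a vector $v_j\in\mathbb R^p$, and agent $i$ receives $\sum_j[W]_{ij}v_j$. This is the same communication as in DADAM.

With $f_t=\frac1n\sum_if_{i,t}$, the regret of agent $i$ is

$$\mathbf{Reg}_{i,T}(u)=\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(u_t)\big).$$

The quantity bounded in [1] is

$$\mathbf{Reg}^C_T=\frac1n\sum_{i=1}^n\sum_{t=1}^Tf_{i,t}(x_{i,t})-\sum_{t=1}^Tf_t(x_t^*),\qquad x_t^*\in\arg\min_{\mathcal X}f_t .$$

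It equals $\mathbf{Reg}_{i,T}(x^*)$ whenever all agents play the same point, as they do under CAGE. The method is built from two procedures.

**Definition 1** (Accurate Matrix). Let $\epsilon=1/(24n)$. A matrix $M\in\mathbb R^{n\times n}$ is *accurate* if its rows and columns sum to one and $|n[M]_{ij}-1|\le\epsilon/5$ for all $i,j$.

By Lemma 12, the agents can apply an accurate matrix $M$ in $R$ gossip steps, where

$$R=\Big\lceil\frac{\ln(240n^2)}{\sqrt{2\rho}}\Big\rceil\ \text{ if $W$ is symmetric},\qquad R=\Big\lceil\frac{\ln(120n^2)}{\rho}\Big\rceil\ \text{ otherwise}.\tag{2}$$

The first procedure rounds a gossiped average on a logarithmic grid. A parity vote detects whether the agents fell on different sides of a grid point. It takes $2R$ rounds and is applied entrywise to vectors.

> **Procedure AGREE.** Agent $i$ holds $v_i\ge0$.
>
> 1. Compute $b_i=(Mv)_i$. If $b_i>0$, put $s_i=\epsilon^{-1}\ln b_i$ and $c_i=\lfloor s_i\rfloor \bmod 2$. Otherwise put $c_i=0$.
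> 2. Compute $c_i'=(Mc)_i$.
> 3. If $b_i=0$, return $(a_i,b_i)=(0,0)$. Otherwise return $(a_i,b_i)$ with $a_i=e^{\epsilon q_i}$, where $q_i=\lfloor s_i\rfloor$ if $|c_i'-c_i|<1/(2n)$, and $q_i=\lfloor s_i+\frac12\rfloor$ if not.

The second procedure is local. Each call receives a loss vector $h\in\mathbb R^p$ and prices $\lambda_1,\dots,\lambda_m\ge0$ for moving in each group, and returns a point of $\mathcal X$. Let $J=\lfloor\frac12\log_2T\rfloor$. Put $\pi_j=2^{-j-1}$ for $0\le j<J$ and $\pi_J=2^{-J}$.

> **Procedure TRACK.** Given $x_1\in\mathcal X$, the initial state is $A_d=0$, $L_{d,j}=0$ and $y_{d,j}=x_{1,d}$, for $d\in[m]$ and $0\le j\le J$. On input $(h,\lambda)$:
>
> 1. Set $A_d\leftarrow\sqrt{A_d^2+\lambda_d^2}$. Call group $d$ *active* if $A_d>0$. For active groups put $\alpha_{d,j}=2^j\gamma_d/A_d$ and define
> $$\widehat L_{d,j}(\ell_d)=L_{d,j}+\frac{\alpha_{d,j}\lambda_d^2}{2}+\min_{y\in\mathcal Y_d}\Big\{\langle\ell_d,y\rangle+\frac{\|y-y_{d,j}\|^2}{2\alpha_{d,j}}\Big\},\tag{3}$$
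> $$\Phi_d(\ell_d)=-\gamma_dA_d\ln\sum_{j=0}^J\pi_j\exp\Big(-\frac{\widehat L_{d,j}(\ell_d)}{\gamma_dA_d}\Big).$$
> 2. Find $z\in\mathcal X$ and $\ell\in\mathbb R^p$ such that $z_d=\nabla\Phi_d(\ell_d)$ for active groups, $\ell_d=0$ for the others, and
> $$\langle h,z-u\rangle\le\langle\ell,z-u\rangle\qquad\text{for all }u\in\mathcal X.\tag{4}$$
> 3. For active groups, replace $L_{d,j}$ by $\widehat L_{d,j}(\ell_d)$ and $y_{d,j}$ by the minimizer in (3). For the others, set $y_{d,j}\leftarrow z_d$. Return $z$.

Step 2 takes the place of the weighted projection in DADAM. By Lemma 14, it is the optimality condition of a concave maximization in at most $p$ variables, and it always has a solution. All agents break ties by the same measurable rule. The state consists of $O(p\log T)$ numbers.

Let $\tau=4R$. Split $[T]$ into consecutive epochs $B_1,\dots,B_K$ of length $\tau$, the last possibly shorter.

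> **Algorithm 1: CAGE, at agent $i$.**
>
> Set $z_{-1}=z_0=x_1$ and $r_{i,-1}=r_{i,0}=0$. Start two copies of TRACK, one for odd and one for even epochs. For each epoch $k$:
>
> 1. Play $z_{k-2}$ throughout $B_k$, and form $G_{i,k}=\sum_{t\in B_k}g_{i,t}$.
> 2. During the next epoch, run AGREE on the positive and negative parts of $v_{i,k}=G_{i,k}+r_{i,k-2}$. Call the results $(a_k^+,b_{i,k}^+)$ and $(a_k^-,b_{i,k}^-)$.
> 3. At the end of that epoch, put
> $$h_k=a_k^+-a_k^-,\qquad r_{i,k}=b_{i,k}^+-b_{i,k}^--h_k,\qquad e_k=\tfrac{\epsilon}{1-\epsilon}(a_k^++a_k^-).$$
> 4. Call the copy of TRACK for the parity of $k$ with $h_k$ and $\lambda_{k,d}=\|h_{k,d}\|+\|e_{k,d}\|$. Its output is $z_k$.

By Lemma 13, the vectors $a_k^\pm$ are the same at all agents. Hence so are $h_k$, $e_k$ and $z_k$, which justifies the notation. The point $z_k$ is ready when epoch $k+2$ begins. In the analysis, Steps 2–4 are also carried out for the last two epochs, although their outputs are never played.

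## 3 Convergence Analysis

We use the following assumptions. The last one is needed only for stochastic gradients.

**Assumption 2.** The matrix $W$ is nonnegative, doubly stochastic and supported on the edges of $\mathcal G$ and the diagonal. Moreover, $\rho>0$.

**Assumption 3.** Each $f_{i,t}$ is convex and has a subgradient at every point of $\mathcal X$.

**Assumption 4.** The losses and comparators are fixed in advance. Agent $i$ observes $\boldsymbol g_{i,t}=g_{i,t}+\delta_{i,t}$, where the subgradient $g_{i,t}$ is determined by the history $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, the errors $\delta_{1,t},\dots,\delta_{n,t}$ are independent and centered, with $\mathbb E[\|\delta_{i,t,d}\|^2\mid\mathcal F_{t-1}]\le\xi_d^2$.

### 3.1 Upper Bounds

The data enter through two quantities:

$$\Lambda_d^2=\sum_{k=1}^K\Big(\sum_{t\in B_k}\|\bar g_{t,d}\|\Big)^2,\qquad H_d^2=\sum_{k=1}^K\Big(\frac1n\sum_{i=1}^n\|G_{i,k,d}\|\Big)^2 .$$

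The first involves only subgradients of the network loss. The second involves local gradients and appears with weight $1/n$.

**Theorem 5.** *Under Assumptions 2 and 3, Algorithm 1 satisfies, for every agent $i$ and all $u_1,\dots,u_T\in\mathcal X$,*

$$\mathbf{Reg}_{i,T}(u)\le\sum_{d=1}^mS_d\Big(7\Lambda_d+\frac{H_d}{n}\Big)\le8\sqrt{\frac\tau n}\sum_{d=1}^m\sqrt{\gamma_d(\gamma_d+D_{T,d})}\,\|g_{1:T,d}\|.\tag{5}$$

*In particular, (5) with $u_t=x_t^*$ bounds $\mathbf{Reg}^C_T$.*

The next result is the counterpart of [1, Theorem 6], where the noise is multiplied by $1/\rho$.

**Theorem 6.** *Under Assumptions 2–4, Algorithm 1 run on the stochastic gradients satisfies*

$$\mathbb E[\mathbf{Reg}_{i,T}(u)]\le\sum_{d=1}^mS_d\Big(7\,\mathbb E\Lambda_d+\frac{\mathbb EH_d}{n}+7\xi_d\sqrt{\frac Tn}\Big),$$

*where $\Lambda_d$ and $H_d$ are formed from the exact subgradients. Without independence across agents, the same holds with $\sqrt T$ in place of $\sqrt{T/n}$.*

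The factor $\sqrt\tau$ in (5) is the price of evaluating every agent on the network loss. The measure $\mathbf{Reg}^C_T$ by itself requires no network factor.

**Corollary 7.** *Let Assumption 3 hold. Suppose each agent, without communicating, calls its own copy of TRACK after every round with $h=g_{i,t}$ and $\lambda_d=\|g_{i,t,d}\|$. It plays $x_1$ first and the latest output thereafter. Then, with $u_t=x_t^*$,*

$$\mathbf{Reg}^C_T\le\frac{4.2}{\sqrt n}\sum_{d=1}^mS_d\|g_{1:T,d}\|.$$

#### 3.1.1 When does CAGE Improve on Earlier Bounds?

**Remark 8.** (a) Let $m=p$ and $c^2=(1-\beta_2)(1-\beta_3)$, where $\beta_2,\beta_3$ are the decay parameters of DADAM. Its estimates satisfy $\widehat\upsilon_{i,T,d}\ge c^2g_{i,t,d}^2$ for all $t\le T$. Their sum $\widehat\upsilon_{T,d}$ over agents therefore satisfies $T\widehat\upsilon_{T,d}\ge c^2\|g_{1:T,d}\|^2$. Restoring the constants in (1), the bound of [1, Theorem 5] is at least

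$$\sum_d\Big(\frac{cS_d^2}{\alpha\sqrt n}+\frac{4\alpha\sqrt{1+\ln T}}{c\rho}\Big)\|g_{1:T,d}\|\ \ge\ \frac{4(1+\ln T)^{1/4}}{n^{1/4}\rho^{1/2}}\sum_dS_d\|g_{1:T,d}\|.$$

This holds even if $\alpha$ is chosen in hindsight. The corresponding factor in (5) is $O(\rho^{-1/4}\sqrt{\ln(2n)/n})$ for symmetric $W$, and $O(\rho^{-1/2}\sqrt{\ln(2n)/n})$ in general. For fixed $\alpha$ and gradients of constant size, (1) is linear in $T$ once some $D_{T,d}$ reaches $\sqrt T$. The bound (5) is sublinear whenever all $D_{T,d}=o(T)$.

(b) Let $m=1$, let $W$ be symmetric and let $\|g_{i,t}\|\le G$. Then (5) is

$$O\big(G\rho^{-1/4}\sqrt{\gamma_1(\gamma_1+P_T)\,T\ln 2n}\big).$$

This is the rate of [6] without a logarithm of $T$. At $P_T=0$ it recovers the static rate of [5].

(c) The coordinate-wise bound can be polynomially smaller than the Euclidean one. Let $\mathcal X=\{x\in[0,1]^p:\sum_dx_d\le p/2\}$ with $p\ge2$, and let $|g_{i,t,d}|\le1/d$. Suppose only the last coordinate of the comparator moves, with path length $D$. For $m=p$, (5) is $O(\sqrt{\tau T}(\ln p+\sqrt D/p))$. The bound in (b) has order $\sqrt{\tau T(p+\sqrt pD)}$.

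Sparse data are known to hide delays in parallel stochastic optimization [19]. The first inequality in (5) has a similar consequence for gossip.

**Corollary 9.** *In Theorem 5, fix the comparators and let the losses be random, with $\|g_{i,t,d}\|\le G_\infty\chi_{i,t,d}$. Suppose that, for each $d$, the $\chi_{i,t,d}\in\{0,1\}$ are pairwise independent with means at most $\kappa_d$. Then*

$$\mathbb E[\mathbf{Reg}_{i,T}(u)]\le8G_\infty\sum_{d=1}^mS_d\sqrt{T\kappa_d\Big(\frac1n+\tau\kappa_d\Big)}.$$

A feature with $\kappa_d\le1/(n\tau)$ thus contributes $O(G_\infty S_d\sqrt{T\kappa_d/n})$, with no network factor.

### 3.2 Lower Bound

The construction below combines the delayed random losses of [5] with the piecewise constant comparators of [3, 10].

**Theorem 10.** *(i) Let $\mathcal G$ have diameter $\Delta\ge1$, and suppose $K_0=\lfloor T/\lceil\Delta/2\rceil\rfloor\ge1$. Let $m=p$ and $\mathcal X=\prod_d[-\gamma_d/2,\gamma_d/2]$. Fix numbers $V_d\ge0$ and $0\le D_d\le\gamma_d(K_0-1)$. Consider any algorithm, possibly randomized, in which neighbors exchange arbitrary messages once per round. There are an agent $i$, linear losses with $\|g_{1:T,d}\|=V_d$, and comparators with $D_{T,d}\le D_d$ such that*

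$$\mathbb E[\mathbf{Reg}_{i,T}(u)]\ge\frac1{12}\sqrt{\frac\Delta n}\sum_{d=1}^p\sqrt{\gamma_d(\gamma_d+D_d)}\,V_d .$$

*(ii) For every integer $l\ge1$, there are arbitrarily large networks with symmetric $W$ for which $\rho=\Theta(l^{-2})$ and $\tau=O(\Delta)$. The implied constants are absolute.*

Thus, for symmetric mixing matrices, the last bound in (5) is optimal up to a constant as a function of its parameters. This includes the factor $\sqrt{\ln n}$.

## 4 An Extension of CAGE to Other Communication Schemes

The upper bounds use the network only through Lemma 13, which allows a different accurate matrix in every product. This gives the following statement.

**Corollary 11.** *Suppose the agents can apply some accurate matrix in every window of $R$ rounds. Then Theorems 5 and 6 hold with $\tau=4R$, without Assumption 2.*

For example, let $W_t$ be time-varying, possibly directed, doubly stochastic matrices with $\sigma_2(W_t)\le1-\rho$. The second value of $R$ in (2) suffices, by the first part of the proof of Lemma 12.

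If messages may instead be routed along a breadth-first spanning tree, the exact average is available after $R=2\Delta$ rounds. Then (5) matches Theorem 10(i) up to a constant on every connected graph.

## 5 Conclusion

One gossip step per round suffices to adapt to both the gradients and the unknown path length of every coordinate, under any compact convex constraint. CAGE uses $n$, $\sigma_2(W)$ and $T$, and we assume that its convex subproblem is solved exactly. The lower bound concerns boxes and arbitrary comparators, so it leaves room for better bounds on particular sets or against the minimizer sequence. We have not addressed the nonconvex results of [1].

## 6 Supplementary Material

### 6.1 Auxiliary Lemmas

The first lemma is standard; see [15] for Chebyshev acceleration.

**Lemma 12.** *Under Assumption 2, there is an accurate matrix that is a polynomial in $W$ of degree at most $R$ and can be applied in $R$ gossip steps.*

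*Proof.* Let $P=\mathbf 1\mathbf 1^\top/n$ and $\sigma=\sigma_2(W)=\|W-P\|$. It suffices to find a polynomial $q$ with $q(1)=1$ and $\|q(W)-P\|\le\epsilon/(5n)=1/(120n^2)$.

Doubly stochastic matrices satisfy $\prod_tW_t-P=\prod_t(W_t-P)$. Hence $\|W^R-P\|\le\sigma^R\le e^{-\rho R}$. This settles the nonsymmetric case and the case $\sigma=0$.

Otherwise take $q(x)=C_R(x/\sigma)/C_R(1/\sigma)$, where $C_R$ is the Chebyshev polynomial of the first kind. Its three-term recurrence uses $R$ gossip steps. Write $1/\sigma=\cosh\phi$ with $\phi>0$. Since $\cosh\phi\le e^{\phi^2/2}$, we have $\phi\ge\sqrt{2\rho}$. Therefore

$$\|q(W)-P\|\le\frac1{\cosh(R\phi)}\le2e^{-R\sqrt{2\rho}}\le\frac1{120n^2}.\qquad\square$$

**Lemma 13** (Exact Agreement). *Run AGREE with accurate matrices, possibly different in its two products. Then all $a_i$ equal one number $a$, and*

$$|a-\bar v|\le\epsilon\bar v,\qquad|b_i-\bar v|\le\epsilon\bar v/5,\qquad\bar b=\bar v .$$

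*Proof.* The claims about $b$ follow from Definition 1 and $v\ge0$. If $\bar v=0$, all outputs vanish. Otherwise all $b_i$ are positive, and

$$\frac{\max_ib_i}{\min_ib_i}\le\frac{1+\epsilon/5}{1-\epsilon/5}\le1+\frac\epsilon2\le e^{\epsilon/2}.$$

Thus the interval $I=[\min_is_i,\max_is_i]$ has length at most $1/2$. It contains $s=\epsilon^{-1}\ln\bar v$.

Suppose all $\lfloor s_i\rfloor$ equal one integer $q$. Then $c$ is constant, so $c'=c$ and every $q_i=q$. Also $-1<q-s\le0$.

Otherwise there is an integer $q$ with $\min_is_i<q\le\max_is_i$. The floors take exactly the values $q-1$ and $q$, so both parities occur. For every $i$,

$$|c_i'-c_i|=\sum_{j:c_j\ne c_i}[M]_{ij}\ge\frac{1-\epsilon/5}{n}>\frac1{2n}.$$

Since $I\subset[q-\frac12,q+\frac12)$, every agent obtains $q_i=q$. Also $|q-s|\le1/2$.

In both cases $a/\bar v=e^{\epsilon(q-s)}\in[e^{-\epsilon},e^{\epsilon/2}]\subset[1-\epsilon,1+\epsilon]$. $\square$

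We now turn to TRACK, and first check that it is well defined.

**Lemma 14.** *Step 2 of TRACK has a solution. For an active group, $\nabla\Phi_d(\ell_d)$ is the average of the minimizers in (3), with weights proportional to $\pi_j\exp(-\widehat L_{d,j}(\ell_d)/(\gamma_dA_d))$.*

*Proof.* Each $\widehat L_{d,j}$ is a minimum of affine functions of $\ell_d$, attained at a unique point of a compact set. It is therefore concave and differentiable, with that point as its gradient. The chain rule gives the stated formula. Moreover, $\Phi_d$ is concave, being a concave, coordinatewise nondecreasing function of the $\widehat L_{d,j}$.

On the subspace where $\ell_d=0$ for inactive groups, consider the continuous concave function

$$\Theta(\ell)=\sum_{d\text{ active}}\Phi_d(\ell_d)+\min_{x\in\mathcal X}\langle h-\ell,x\rangle .$$

For each $d$, take two points of $\mathcal X$ that differ in group $d$. The $d$-th component of their midpoint is interior to the ball $\mathcal Y_d$. Let $x^\circ\in\mathcal X$ be the average of these $m$ midpoints. For some $\eta>0$, every $\mathcal Y_d$ contains the ball of radius $\eta$ around $x_d^\circ$.

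Keep only the term $j=0$ in $\Phi_d$, and bound the quadratic in (3) by a constant. This gives

$$\Phi_d(\ell_d)\le C+\min_{y\in\mathcal Y_d}\langle\ell_d,y\rangle\le C+\langle\ell_d,x_d^\circ\rangle-\eta\|\ell_d\|,$$

with $C$ independent of $\ell$. Taking $x=x^\circ$ in $\Theta$ yields $\Theta(\ell)\le C'-\eta\sum_d\|\ell_d\|$. Hence $\Theta$ has a maximizer $\ell$.

The superdifferential of the last term of $\Theta$ is $-\arg\min_{x\in\mathcal X}\langle h-\ell,x\rangle$. Optimality on the subspace therefore provides $z\in\arg\min_{x\in\mathcal X}\langle h-\ell,x\rangle$ with $z_d=\nabla\Phi_d(\ell_d)$ for all active $d$. Membership in this set of minimizers is exactly (4). $\square$

The next lemma is the core of the analysis. Its bound does not depend on the sizes of $h_k$ or $\ell_k$, which is why the constraint costs nothing.

**Lemma 15** (Tracking with Movement Costs). *Let TRACK return $z_1,\dots,z_N$ on arbitrary inputs $(h_k,\lambda_k)$, where $1\le N\le T$, and put $z_0=x_1$. Let $u_1,\dots,u_N\in\mathcal X$ have path length $D_d$ in group $d$. Then*

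$$\sum_{k=1}^N\Big(\langle h_k,z_k-u_k\rangle+\sum_d\lambda_{k,d}\|z_{k,d}-z_{k-1,d}\|\Big)\le4.2\sum_d\sqrt{\gamma_d(\gamma_d+D_d)}\Big(\sum_{k=1}^N\lambda_{k,d}^2\Big)^{1/2}.$$

*Proof.* By (4), replacing $h_k$ by $\ell_k$ can only increase the left side, which then splits over the groups. Fix a group and drop its index. A subscript $k$ denotes a value after call $k$. With $s=\sqrt{1+D/\gamma}$, we must prove

$$\sum_k\big(\langle\ell_k,z_k-u_k\rangle+\lambda_k\|z_k-z_{k-1}\|\big)\le4.2\,s\gamma A_N.\tag{6}$$

If $A_N=0$, both sides vanish. Assume $A_N>0$.

*Step 1: the potential.* At an active call, let $w_k$ be the weights of Lemma 14, and let $\Phi_k$ be the value of the potential at $\ell_k$. At $k=0$ and at inactive calls, put $w_k=\pi$ and $\Phi_k=0$. In all cases $z_k=\sum_jw_{k,j}y_{k,j}$, and every probability vector $w$ satisfies

$$\langle w,L_k\rangle+\gamma A_k\,\mathrm{KL}(w\|\pi)=\Phi_k+\gamma A_k\,\mathrm{KL}(w\|w_k).\tag{7}$$

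If $A_k>0$, this follows by substituting the definition of $w_k$. If $A_k=0$, both sides are zero.

Consider an active call $k$, and put $\theta=\frac12\|w_k-w_{k-1}\|_1\in[0,1]$. Apply (7) with $w=w_k$ at times $k$ and $k-1$. Since $A_k\ge A_{k-1}$, Pinsker's inequality $\mathrm{KL}(w_k\|w_{k-1})\ge2\theta^2$ gives

$$\Phi_k-\Phi_{k-1}\ge\langle w_k,L_k-L_{k-1}\rangle+2\gamma A_{k-1}\theta^2 .$$

By (3) and Young's inequality,

$$L_{k,j}-L_{k-1,j}\ge\langle\ell_k,y_{k,j}\rangle+\lambda_k\|y_{k,j}-y_{k-1,j}\| .$$

The vector $\sum_j(w_{k,j}-w_{k-1,j})y_{k-1,j}$ is $\theta$ times a difference of two points of $\mathcal Y$. Hence

$$\|z_k-z_{k-1}\|\le\sum_jw_{k,j}\|y_{k,j}-y_{k-1,j}\|+\gamma\theta .$$

Combining the last three inequalities, we obtain

$$\langle\ell_k,z_k\rangle+\lambda_k\|z_k-z_{k-1}\|\le\Phi_k-\Phi_{k-1}+\gamma(\lambda_k\theta-2A_{k-1}\theta^2).$$

The last bracket is at most $A_k-A_{k-1}$, because Cauchy–Schwarz gives

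$$\lambda_k\theta+A_{k-1}(1-2\theta^2)\le\lambda_k\theta+A_{k-1}\sqrt{1-\theta^2}\le A_k .$$

Inactive calls have $\ell_k=0$ and $\lambda_k=0$, and contribute nothing. Summing over $k$ and using $\pi_j\ge2^{-j-1}$, we get, for every $j\le J$,

$$\sum_k\big(\langle\ell_k,z_k\rangle+\lambda_k\|z_k-z_{k-1}\|\big)\le\Phi_N+\gamma A_N\le L_{N,j}+\gamma A_N\big(1+(j+1)\ln2\big).\tag{8}$$

*Step 2: one step-size.* At an active call, the objective in (3) is $1/\alpha_{k,j}$-strongly convex. Comparing its minimizer with $u_k$ gives

$$L_{k,j}-L_{k-1,j}\le\langle\ell_k,u_k\rangle+\frac{2^j\gamma\lambda_k^2}{2A_k}+\frac{A_k}{2^{j+1}\gamma}\big(\|u_k-y_{k-1,j}\|^2-\|u_k-y_{k,j}\|^2\big).$$

Here $\lambda_k^2/(2A_k)\le A_k-A_{k-1}$. Put $u_0=u_1$ and $\psi_k=\|u_k-y_{k,j}\|^2\in[0,\gamma^2]$. Then

$$\|u_k-y_{k-1,j}\|^2\le\psi_{k-1}+2\gamma\|u_k-u_{k-1}\|,$$

$$\sum_kA_k(\psi_{k-1}-\psi_k)\le\sum_k(A_k-A_{k-1})\psi_{k-1}\le\gamma^2A_N .$$

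Since $\gamma^2+2\gamma D\le2\gamma^2s^2$, summation yields

$$L_{N,j}\le\sum_k\langle\ell_k,u_k\rangle+\gamma A_N\big(2^j+2^{-j}s^2\big).\tag{9}$$

*Step 3: the choice of $j$.* As $D\le\gamma(N-1)$, we have $1\le s\le\sqrt T$. Thus $j=\lfloor\log_2s\rfloor$ lies in $\{0,\dots,J\}$. For this $j$,

$$2^j+2^{-j}s^2\le2.5s,\qquad 1+(j+1)\ln2\le1+\ln s+\ln2\le1.7s.$$

Now (8) and (9) give (6). $\square$

The movement costs pay for both the delay and the gossip error. Let $\tilde u_k$ be the comparator in the first round of $B_k$, and put $Q_d^2=\sum_{k=1}^K\|\bar G_{k,d}\|^2$.

**Lemma 16** (Network Error). *For arbitrary input vectors $G_{i,k}$ and all comparators, Algorithm 1 satisfies*

$$\sum_{k=1}^K\langle\bar G_k,z_{k-2}-\tilde u_k\rangle\le\sum_dS_d\Big(6Q_d+\frac{H_d}n\Big).$$

*Proof.* Fix a parity and renumber its epochs $1,\dots,N$. Then $z_{k-1}$ is played in epoch $k$, and $v_{i,k}=G_{i,k}+r_{i,k-1}$ with $r_{i,0}=0$. Define $Q_d'$ and $H_d'$ like $Q_d$ and $H_d$, but over these epochs only. Put $E_d^2=\sum_{k=1}^N\|e_{k,d}\|^2$.

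Let $\mu_k=\frac1n\sum_i|v_{i,k}|$ and $\mu_0=0$. Apply Lemma 13 to the positive and negative parts of $v_{i,k}$. It gives $\bar r_k=\bar v_k-h_k$, that is,

$$\bar G_k=h_k+\bar r_k-\bar r_{k-1}.\tag{10}$$

It also gives the entrywise bounds

$$|\bar r_k|\le\epsilon\mu_k\le e_k\le\epsilon\frac{1+\epsilon}{1-\epsilon}\mu_k,\qquad|r_{i,k}|\le\frac65\epsilon\mu_k\le\frac{\mu_k}{20}.\tag{11}$$

Hence $\|\mu_{k,d}\|\le\frac1n\sum_i\|G_{i,k,d}\|+\frac1{20}\|\mu_{k-1,d}\|$. By the triangle inequality in $\ell_2$, we get $(\sum_k\|\mu_{k,d}\|^2)^{1/2}\le\frac{20}{19}H_d'$. Next, (10) and (11) give $(\sum_k\|h_{k,d}\|^2)^{1/2}\le Q_d'+2E_d$. Therefore

$$E_d\le\frac{25}{23}\cdot\frac{20}{19}\,\epsilon H_d'\le1.2\,\epsilon H_d',\qquad\Big(\sum_k\lambda_{k,d}^2\Big)^{1/2}\le Q_d'+3E_d.\tag{12}$$

By (10) and summation by parts,

$$\begin{aligned}\sum_{k=1}^N\langle\bar G_k,z_{k-1}-\tilde u_k\rangle={}&\underbrace{\sum_{k=1}^N\big(\langle h_k,z_k-\tilde u_k\rangle+\langle h_k+\bar r_k,z_{k-1}-z_k\rangle\big)}_{I_1}\\&+\underbrace{\sum_{k<N}\langle\bar r_k,\tilde u_{k+1}-\tilde u_k\rangle+\langle\bar r_N,z_N-\tilde u_N\rangle}_{I_2}.\end{aligned}$$

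We have $\|h_{k,d}+\bar r_{k,d}\|\le\lambda_{k,d}$, and passing to a subsequence does not increase a path length. Lemma 15 and (12) thus give

$$I_1\le4.2\sum_dS_d(Q_d'+3E_d).$$

For $I_2$, note that

$$\sum_{k<N}\|\tilde u_{k+1,d}-\tilde u_{k,d}\|^2+\|z_{N,d}-\tilde u_{N,d}\|^2\le\gamma_dD_{T,d}+\gamma_d^2=S_d^2 .$$

So Cauchy–Schwarz and (11) give $I_2\le\sum_dS_dE_d$. Altogether,

$$I_1+I_2\le\sum_dS_d\big(4.2\,Q_d'+16.32\,\epsilon H_d'\big).$$

Over the two parities, the values of $Q_d'$ sum to at most $\sqrt2Q_d$, and those of $H_d'$ sum to at most $\sqrt2H_d$. The claim follows from $4.2\sqrt2<6$ and $16.32\sqrt2\,\epsilon<24\epsilon=1/n$. $\square$

### 6.2 Proof of Theorem 5

All agents play $z_{k-2}$ during $B_k$. Hence $\bar g_t$ is a subgradient of $f_t$ at that point, and

$$\mathbf{Reg}_{i,T}(u)\le\sum_k\langle\bar G_k,z_{k-2}-\tilde u_k\rangle+\sum_k\sum_{t\in B_k}\langle\bar g_t,\tilde u_k-u_t\rangle .$$

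Let $\omega_{k,d}=\max_{t\in B_k}\|u_{t,d}-\tilde u_{k,d}\|$. Then $\omega_{k,d}\le\gamma_d$ and $\sum_k\omega_{k,d}\le D_{T,d}$, so $\sum_k\omega_{k,d}^2\le S_d^2$. Applying Cauchy–Schwarz to the last sum gives

$$\mathbf{Reg}_{i,T}(u)\le\sum_k\langle\bar G_k,z_{k-2}-\tilde u_k\rangle+\sum_dS_d\Lambda_d.\tag{13}$$

Lemma 16 and $Q_d\le\Lambda_d$ prove the first inequality in (5). The second follows from

$$\max(\Lambda_d^2,H_d^2)\le U_d^2:=\sum_k\Big(\frac1n\sum_i\sum_{t\in B_k}\|g_{i,t,d}\|\Big)^2\le\frac\tau n\|g_{1:T,d}\|^2,\tag{14}$$

where the last step is Cauchy–Schwarz over at most $n\tau$ terms. $\square$

### 6.3 Proof of Theorem 6

Inequality (13) still holds for the exact subgradients. Put $Z_{i,k}=\sum_{t\in B_k}\delta_{i,t}$, so that the algorithm receives $G_{i,k}+Z_{i,k}$. The point $z_{k-2}$ is determined before $B_k$ starts, and hence $\mathbb E\langle\bar Z_k,z_{k-2}-\tilde u_k\rangle=0$.

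Let $\boldsymbol Q_d$ and $\boldsymbol H_d$ be formed from the noisy inputs. Lemma 16 gives

$$\mathbb E[\mathbf{Reg}_{i,T}(u)]\le\sum_dS_d\,\mathbb E\Big[6\boldsymbol Q_d+\frac{\boldsymbol H_d}n+\Lambda_d\Big].$$

Martingale differences are orthogonal, so $\mathbb E\|Z_{i,k,d}\|^2\le|B_k|\xi_d^2$. Independence across agents also gives $\mathbb E\|\bar Z_{k,d}\|^2\le|B_k|\xi_d^2/n$. By the triangle inequality in $\ell_2$ and Jensen's inequality,

$$\mathbb E\boldsymbol Q_d\le\mathbb E\Lambda_d+\xi_d\sqrt{T/n},\qquad\mathbb E\boldsymbol H_d\le\mathbb EH_d+\xi_d\sqrt T .$$

Since $\sqrt T/n\le\sqrt{T/n}$, the claim follows. Without independence, use $\mathbb E\|\bar Z_{k,d}\|^2\le|B_k|\xi_d^2$ instead. $\square$

### 6.4 Proofs of Corollaries 7 and 9

In Corollary 7, agent $i$ plays its own output $z_{t-1}$ in round $t$. By convexity,

$$f_{i,t}(z_{t-1})-f_{i,t}(x_t^*)\le\langle g_{i,t},z_t-x_t^*\rangle+\sum_d\|g_{i,t,d}\|\,\|z_{t,d}-z_{t-1,d}\| .$$

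By Lemma 15, the sum over $t$ is at most $4.2\sum_dS_d(\sum_t\|g_{i,t,d}\|^2)^{1/2}$. Averaging over $i$ and applying Cauchy–Schwarz proves the corollary.

For Corollary 9, expand the squares defining $U_d^2$ in (14). Pairwise independence gives

$$\mathbb EU_d^2\le G_\infty^2\sum_k\Big(\frac{|B_k|\kappa_d}n+|B_k|^2\kappa_d^2\Big)\le G_\infty^2T\kappa_d\Big(\frac1n+\tau\kappa_d\Big).$$

By (5) and (14), the regret is at most $8\sum_dS_dU_d$. Jensen's inequality completes the proof. $\square$

### 6.5 Proof of Theorem 10

(i) Put $\Delta'=\lceil\Delta/2\rceil$, and take two nodes at distance $\Delta$. Every node is at distance at least $\Delta'$ from one of them. So one of the two, say $i$, has a set $\mathcal U$ of at least $n/2$ nodes at distance at least $\Delta'$.

Divide the first $K_0\Delta'$ rounds into $K_0$ blocks of length $\Delta'$. Let $\zeta_{k,d}$ be independent uniform signs, and put $c_d=V_d/\sqrt{|\mathcal U|\Delta'K_0}$. In block $k$, give every agent in $\mathcal U$ the loss $\sum_dc_d\zeta_{k,d}x_d$. All other losses are zero. Then $\|g_{1:T,d}\|=V_d$.

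A loss revealed in $\mathcal U$ in round $t$ cannot affect a decision of agent $i$ before round $t+\Delta'$. Its decisions in block $k$ are therefore independent of that block's signs, and its expected network loss is zero.

For coordinate $d$, let $N_d=1+\lfloor D_d/\gamma_d\rfloor\le K_0$. Split the blocks into $N_d$ consecutive segments, each with at least $\lfloor K_0/N_d\rfloor\ge K_0/(2N_d)$ blocks. On each segment, let $u_{t,d}$ be the better of the endpoints $\pm\gamma_d/2$. Keep it constant in any remaining rounds. Then $D_{T,d}\le(N_d-1)\gamma_d\le D_d$.

A sum of $r$ independent uniform signs has expected absolute value at least $\sqrt{r/2}$ [20]. The expected regret is therefore at least

$$\sum_d\frac{|\mathcal U|}n\,c_d\Delta'\,\frac{\gamma_d}2\,N_d\sqrt{\frac{K_0}{4N_d}}=\frac{\sqrt{|\mathcal U|\Delta'}}{4n}\sum_dV_d\gamma_d\sqrt{N_d}\ge\frac1{8\sqrt2}\sqrt{\frac\Delta n}\sum_dV_d\sqrt{\gamma_d(\gamma_d+D_d)} .$$

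The last step uses $|\mathcal U|\Delta'\ge n\Delta/4$ and $N_d\ge(1+D_d/\gamma_d)/2$. Some choice of signs attains at least this average, and $8\sqrt2<12$.

(ii) There is an absolute constant $c_0>0$ such that, for infinitely many $N$, some 3-regular graph on $N$ vertices has second smallest Laplacian eigenvalue at least $c_0$ [21]. Take such a graph with $N\ge\max(l,6)$, and replace every edge by a path of length $l$. The new graph has $n\le2N^2$ nodes. A ball of radius $r$ in the original graph has at most $3\cdot2^r$ vertices, so $\Delta\ge l\log_2(N/3)$.

Let $\mathcal L$ be the Laplacian of the new graph, and put $W=I-\mathcal L/6$. This matrix is symmetric, doubly stochastic and positive semidefinite. Hence $6\rho$ is the second smallest eigenvalue of $\mathcal L$.

Let $\varphi$ be a function on the nodes, shifted so that it sums to zero over the original vertices. Write $\mathcal D=\varphi^\top\mathcal L\varphi=\sum_e\mathcal D_e$, where $\mathcal D_e$ is the contribution of the path replacing edge $e$. Cauchy–Schwarz along each path gives

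$$\sum_{v\text{ original}}\varphi_v^2\le\frac1{c_0}\sum_{e=vv'}(\varphi_v-\varphi_{v'})^2\le\frac{l\mathcal D}{c_0}.$$

An inner node $w$ of the path $e$, with endpoint $v$, satisfies $\varphi_w^2\le2\varphi_v^2+2l\mathcal D_e$. Each original vertex is an endpoint of three paths, so summing over all nodes gives

$$\|\varphi-\bar\varphi\mathbf 1\|^2\le\|\varphi\|^2\le(6/c_0+2)\,l^2\mathcal D .$$

Thus $\rho=\Omega(l^{-2})$, and (2) gives $\tau=O(l\ln N)=O(\Delta)$.

Finally, the matrix of Lemma 12 has positive entries and degree at most $R$ in $W$, so $\Delta\le R$. This gives $l\ln N=O(\rho^{-1/2}\ln N)$, that is, $\rho=O(l^{-2})$. $\square$
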